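# On the Suboptimality of Hypergradient-Based Algorithms for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit and iterative differentiation, the two standard approaches to bilevel optimization, apply the inner-level Hessian and Jacobian only to vectors that originate from the outer-level gradient. We ask whether this restriction costs anything, and determine its cost up to logarithmic factors. Let $\kappa$ be the inner condition number, and let $s\in[1,\kappa]$ measure the scale of the inner solution relative to the outer one. For a convex objective and a quadratic inner problem, the optimal complexity of hypergradient-based algorithms is $\widetilde\Theta(\kappa^{3/2}/\sqrt\epsilon)$ for every $s$, whereas that of general deterministic algorithms is $\widetilde\Theta(\kappa\sqrt{s/\epsilon})$. For a $\mu_x$-strongly convex objective and a general inner problem, the two optimal costs per digit of accuracy are $\widetilde\Theta(\kappa^2/\sqrt{\mu_x})$ and $\widetilde\Theta(\kappa^{3/2}\sqrt{s/\mu_x})$. The smaller rates are attained by a new algorithm, GraBiO, which uses the same oracle and accelerates in the metric of the graph of the inner solution map. When both variables have the same scale, every hypergradient-based algorithm therefore loses a factor $\sqrt\kappa$, whatever momentum, warm start or loop structure it uses.

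**Keywords:** bilevel optimization, hypergradients, lower bounds, acceleration, preconditioning.

## 1 Introduction

Bilevel optimization goes back to Bracken and McGill (1973) and is now a common model for meta-learning and hyperparameter tuning. Its unconstrained form is

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).\tag{1}
$$

We take $g(x,\cdot)$ to be strongly convex with condition number $\kappa$.

Ji and Liang (2021) began the study of lower bounds for (1). They defined the *hypergradient-based algorithm class*, which contains approximate implicit differentiation (AID) and reverse-mode iterative differentiation (ITD). For $\mu_x$-strongly convex $\Phi$ and quadratic $g$, they proved a lower bound $\widetilde\Omega(\kappa/\sqrt{\mu_x})$ for this class. They also gave an algorithm in the class, AccBiO, with complexity $\widetilde O(\kappa^{3/2}/\sqrt{\mu_x})$, or $\widetilde O(\kappa^{3/2}/\sqrt\epsilon)$ for convex $\Phi$. Chen, Ji and Zhang (2026) raised the lower bounds to $\kappa^{3/2}$ and extended them to all deterministic algorithms. Their result suggests that the class loses nothing. However, the class forbids operations that its own oracle supports, such as multiplying the Jacobian by the inner residual $\nabla_yg$. This leads to our first question.

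1. *Can an algorithm that uses the same gradients and matrix-vector products be provably faster than every hypergradient-based algorithm?*

The bounds above measure distance and growth in $x$ alone. They allow the inner solution to be $\kappa$ times larger than the outer one. An algorithm has to find the pair $(x^*,y^*(x^*))$, so it is natural to measure both components.

2. *How does the optimal complexity depend on the relative scale of the two variables?*

We answer both questions. General algorithms can profit from a small inner scale, and hypergradient-based algorithms cannot.

**Table 1.** Optimal complexities for inner scale $s\in[1,\kappa]$. The parameters are defined in Section 2. We have $\Lambda=L$ for quadratic $g$, and $\Lambda=\Theta(\kappa)$ for general $g$ with constant-level parameters. In the second row, $\epsilon\to0$ and $\widetilde\Theta$ hides no dependence on $\epsilon$.

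| Problem class | Hypergradient-based algorithms | All deterministic algorithms |
|---|---|---|
| Convex $\Phi$, quadratic $g$ (Theorems 2, 4) | $\widetilde\Theta\big(\kappa^{3/2}B\sqrt{L/\epsilon}\big)$ | $\widetilde\Theta\big(\kappa\sqrt s\,B\sqrt{L/\epsilon}\big)$ |
| Strongly convex $\Phi$, general $g$ (Theorems 1, 3) | $\widetilde\Theta\big(\kappa^{3/2}\sqrt{\Lambda/\mu_x}\big)\log\frac1\epsilon$ | $\widetilde\Theta\big(\kappa\sqrt s\sqrt{\Lambda/\mu_x}\big)\log\frac1\epsilon$ |

### 1.1 Summary of Contributions

- We separate hypergradient-based algorithms from general algorithms with the same oracle. To our knowledge, no such separation was known. The lower bound holds even for a jointly convex quadratic $f$, a quadratic $g$, and $y^*(x^*)=0$. Technically, consecutive coordinates of $x$ in our instance are two Jacobian products apart, but a hypergradient needs $\Omega(\sqrt\kappa)$ products to pass from one to the next.
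- We propose GraBiO, which improves on the best possible hypergradient-based rate by a factor $\sqrt{\kappa/s}$. It needs no convexity of $f$ and no global bound on $\nabla_yf$. The main ingredient is a way to invert a weighted graph metric with $\widetilde O(\kappa/\sqrt s)$ products.
- We prove matching lower bounds for all deterministic algorithms and all $s$. In the convex case, the complexity is governed by the geometric mean of the outer and inner solution radii.
- Our upper bounds assume quadratic $g$ in the convex case, and allow an $\epsilon$-independent initial cost for general $g$ in the strongly convex case. We show that neither qualification can be removed.

### 1.2 Related Works

The closest works are Ji and Liang (2021) and Chen, Ji and Zhang (2026). From the latter we take the idea of attaching an inner chain to each link of an outer chain. Their bounds apply to all deterministic algorithms, so they do not distinguish the two algorithm classes. The outer chain is that of Nesterov (2018). The rotation argument follows Nemirovski and Yudin (1983) and Carmon et al. (2020).

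For quadratic $g$, problem (1) is an affinely constrained problem in $(x,y)$. If $f$ is jointly strongly convex with modulus $\mu_x/s^2$, the method of Salim et al. (2022) solves it with $O(\kappa s\sqrt{L/\mu_x}\log\frac1\epsilon)$ products. Thus the endpoint $s=1$ of our upper bound is known for such $f$ and quadratic $g$. The better of this method and AccBiO scales as $\kappa\min\{s,\sqrt\kappa\}$, which we improve to the optimal $\kappa\sqrt s$. Nested Chebyshev preconditioners have been used in decentralized optimization; see Yarmoshik et al. (2026). Our outer loop is the accelerated scheme of Tseng (2008), with errors handled as in Schmidt, Le Roux and Bach (2011).

Algorithms outside the hypergradient class include the residual penalty method of Mehra and Hamm (2021). The distinction we study also resembles the one between reduced-space and full-space methods in PDE-constrained optimization (Biros and Ghattas, 2005).

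## 2 Preliminaries on Bilevel Optimization

### 2.1 Bilevel Problem Classes

Write $z=(x,y)$. Let $H(z)=\nabla_y^2g(z)$, and let $J(z)\in\mathbb R^{q\times p}$ be the derivative of $\nabla_yg$ in $x$. Rescaling $g$ does not change (1), so we normalize its smoothness constant to one.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The function $g$ is $C^2$, with $\kappa^{-1}I\preceq H(z)\preceq I$ and $\|J(z)\|\le1$. Both $H$ and $J$ are $\rho$-Lipschitz.

The *quadratic* case is $\rho=0$. Put $z(x)=(x,y^*(x))$ and $S=H^{-1}J$. Implicit differentiation gives

$$
Dy^*(x)=-S(z(x)),\qquad \nabla\Phi(x)=\big(\nabla_xf-J^\top H^{-1}\nabla_yf\big)(z(x)).\tag{2}
$$

Hence $y^*(\cdot)$ is $\kappa$-Lipschitz and $z(\cdot)$ is $2\kappa$-Lipschitz.

**Definition 1 (Problem classes).** Fix $s\in[1,\kappa]$, $B>0$ and $G\ge0$. Consider pairs $(f,g)$, in any dimensions, that satisfy Assumptions 1 and 2 and have a minimizer $x^*$ with

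$$
\|x^*\|\le B,\qquad \|y^*(x^*)\|\le sB,\qquad \|\nabla_yf(z(x^*))\|\le G.
$$

- The class $\mathcal F_{csc}(s)$ consists of those with convex $\Phi$.
- The class $\mathcal F_{scsc}(s)$ consists of those for which $\Phi$ is $\mu_x$-strongly convex, where $0<\mu_x\le L$, and

$$
\Phi(x)-\Phi(x^*)\ge\frac{\mu_x}{2s^2}\|y^*(x)-y^*(x^*)\|^2\quad\text{for all }x.\tag{3}
$$

We write $\Phi^*=\Phi(x^*)$ and $\Lambda=L+\rho\kappa G$.

If $y$ is translated so that $y^*(0)=0$, both conditions involving $s$ hold automatically at $s=\kappa$. This recovers the classes of Ji and Liang. At $s=1$, they become the usual radius and quadratic growth conditions in the joint variable. For example, (3) holds with $s=1$ whenever $g$ is quadratic and $f$ is jointly $\mu_x$-strongly convex.

### 2.2 Algorithm Classes

A *query* is a tuple $(x,y,d,v)$ with $d\in\mathbb R^p$ and $v\in\mathbb R^q$. Its answer consists of

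$$
f,\quad g,\quad \nabla_xf,\quad \nabla_yf,\quad \nabla_yg,\quad Hv,\quad J^\top v,\quad Jd,
$$

all evaluated at $(x,y)$. A deterministic algorithm chooses its queries and output from the class parameters and the previous answers.

**Definition 2 (Hypergradient-based algorithms).** A deterministic algorithm is *hypergradient-based* if, in every query, $v$ lies in the span of the vectors $\nabla_yf$ and $Hv$ returned by earlier queries.

There is no restriction on $x$, $y$, $d$ or the output. The definition permits all the vectors $J^\top\prod_j(I-\alpha H_j)\nabla_yf$ that generate the class of Ji and Liang. It covers reverse-mode ITD, AID with any Krylov solver, and single-loop or warm-started variants that retain $v$ between iterations.

### 2.3 Complexity Measure

**Definition 3.** The complexity $\mathcal C(\mathcal A,\epsilon)$ on a problem class is the worst-case number of queries that $\mathcal A$ needs to output $\hat x$ with $\Phi(\hat x)-\Phi^*\le\epsilon$.

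Up to a constant, this is the total number of gradients and Hessian- and Jacobian-vector products. All constants in $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute.

## 3 Lower Bounds for Bilevel Optimization

### 3.1 Strongly-Convex-Strongly-Convex Bilevel Optimization

**Theorem 1.** *Let $\kappa\ge1000$, $L\ge500\mu_x$, $G>0$, $\rho\ge0$ and $s\in[1,\kappa]$. With the convention $2/0=\infty$, put*

$$
\xi=\frac1\kappa\min\Big\{\frac2{\rho\kappa},\ \frac G{2L},\ \frac B2\sqrt{\frac{\mu_x}\Lambda}\Big\},\qquad \epsilon_0=\frac{\mu_x\xi^2}2.
$$

*For $\epsilon\le e^{-8}\epsilon_0$, the following hold on $\mathcal F_{scsc}(s)$.*

*(a) Every hypergradient-based algorithm satisfies $\mathcal C(\mathcal A,\epsilon)=\Omega\big(\kappa^{3/2}\sqrt{\Lambda/\mu_x}\,\log(\epsilon_0/\epsilon)\big)$.*

*(b) Every deterministic algorithm satisfies $\mathcal C(\mathcal A,\epsilon)=\Omega\big(\kappa\sqrt s\sqrt{\Lambda/\mu_x}\,\log(\epsilon_0/\epsilon)\big)$.*

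We outline the argument here and give the full proof in Appendix A.

#### Proof Sketch of Theorem 1

**Step 1 (construct the instances).** Fix integers $N\ge1$ and $1\le n\le\sqrt{\kappa/1000}$. Let $\Delta$ be the Laplacian of a path with $5n$ nodes, and put $A=\frac2\kappa I+\frac18\Delta$. Split the path into five segments of $n$ nodes. Let $a$, $c$ and $b$ be the unit-norm indicators of the first, third and fifth segments, respectively.

The variables are $x\in\mathbb R^N$ and $y=(y_1,\dots,y_N,w)$, with blocks $y_i\in\mathbb R^{5n}$ and $w\in\mathbb R$. Set $x_0:=\xi$, $\tau=1/200$ and $Cy=(\langle c,y_i\rangle)_{i=1}^N$. For a number $m\in[0,L]$ and a map $h:\mathbb R^N\to\mathbb R^N$, define

$$
\begin{aligned}
f(x,y)&=\frac m2\|x\|^2+\frac L2\|Cy\|^2+\frac G2w,\\
g(x,y)&=\sum_{i=1}^N\Big[\frac12y_i^\top Ay_i-\tau\big\langle y_i,\,(x_{i-1}-x_i)a+h_i(x)(a-b)\big\rangle\Big]+\psi(Cy,w).
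\end{aligned}\tag{4}
$$

The function $\psi$, given in Appendix A, raises the curvature from $L$ to order $\Lambda$. When $\rho=0$, we delete $w$ and $\psi$. The objective $\Phi$ turns out not to depend on $h$. We take $h=0$ for part (a) and $h(x)=x$ for part (b).

**Step 2 (characterize the minimizer).** The coordinates of $x^*$ decay at exponential rate $O(\kappa^{-1}\sqrt{\mu_x/\Lambda})$. An accurate output must therefore reach far along the chain.

**Step 3 (bound the progress of each query).** If $h=0$, both $x_{i-1}$ and $x_i$ act on block $i$ through $a$. The gradient $\nabla_yf$ enters the block at $c$, so a hypergradient-based algorithm needs $n$ queries to reach $a$ and discover $x_i$. If $h(x)=x$, the two coordinates act at opposite ends of the block, and every algorithm needs $n$ queries.

**Step 4 (choose the delay).** The choice $h(x)=x$ adds a component of size $O(n^2\|x\|)$ to $y^*(x)$, so we take $n\asymp\sqrt s$. The choice $h=0$ has no such component and permits $n\asymp\sqrt\kappa$ for every $s$. This difference produces the separation.

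### 3.2 Convex-Strongly-Convex Bilevel Optimization

**Theorem 2.** *Let $\kappa\ge1000$, $s\in[1,\kappa]$ and $\epsilon\le LB^2/256$. The following hold on $\mathcal F_{csc}(s)$, even with $\rho=G=0$.*

*(a) Every hypergradient-based algorithm satisfies $\mathcal C(\mathcal A,\epsilon)=\Omega\big(\kappa^{3/2}B\sqrt{L/\epsilon}\big)$, even on instances with $y^*(x^*)=0$.*

*(b) Every deterministic algorithm satisfies $\mathcal C(\mathcal A,\epsilon)=\Omega\big(\kappa\sqrt s\,B\sqrt{L/\epsilon}\big)$.*

The proof is in Appendix B. Our instances satisfy $\nabla_xg=J^\top y$. Hence part (b) of both theorems also covers fully first-order methods that query $\nabla_xg$.

## 4 Accelerated Method and Upper Bounds for Bilevel Optimization

### 4.1 Graph-Metric Bilevel Optimizer: GraBiO

For an anchor point $\bar z$, define

$$
M=s^2I+S(\bar z)^\top S(\bar z),\qquad \|d\|_M^2=d^\top Md.\tag{5}
$$

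Then $\|d\|\le\|d\|_M\le2\kappa\|d\|$. For quadratic $g$,

$$
\|x-x'\|_M^2=s^2\|x-x'\|^2+\|y^*(x)-y^*(x')\|^2,
$$

so $M$ measures weighted distance on the graph of $y^*$.

In this metric, the number of accelerated outer iterations is proportional to $s$ rather than $\kappa$. To apply $M^{-1}$, we use the Woodbury identity

$$
M^{-1}=s^{-2}\big(I-J^\top W^{-1}J\big),\qquad W=s^2H^2+JJ^\top,\tag{6}
$$

with $H$ and $J$ evaluated at $\bar z$. We precondition $W$ on both sides by a polynomial approximation of $(I+sH)^{-1}$. A solve then costs $\widetilde O(\kappa/\sqrt s)$ queries (Lemma 4), and the two factors multiply to $\kappa\sqrt s$. This solve is the only operation in the iteration that Definition 2 forbids.

**Algorithm 1:** $\mathrm{Acc}(x_0,M,\beta,r,K)$.

Set $\check x_0=x_0$. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$:

1. Set $\tilde x_k=(1-\theta_k)x_{k-1}+\theta_k\check x_{k-1}$.
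2. Run accelerated gradient descent (AGD) on $g(\tilde x_k,\cdot)$ to get $\hat y$. With derivatives evaluated at $(\tilde x_k,\hat y)$, run AGD on $\frac12v^\top Hv-\langle\nabla_yf,v\rangle$ to get $\hat v$. Each run starts from its most recent output, or from zero on first use. Put $\widehat\nabla_k=\nabla_xf-J^\top\hat v$.
3. Compute $d_k\approx M^{-1}\widehat\nabla_k$. The accuracies in steps 2 and 3 are set, as in Lemma 5, so that
$$
\|d_k-M^{-1}\nabla\Phi(\tilde x_k)\|_M\le\beta r/K^2.\tag{7}
$$
4. Set $\check x_k=\check x_{k-1}-\frac k{2\beta}d_k$ and $x_k=(1-\theta_k)x_{k-1}+\theta_k\check x_k$.

Return $x_K$.

We also use Algorithm 1 with $M=I$, in which case it is hypergradient-based.

### 4.2 Strongly-Convex-Strongly-Convex Bilevel Optimization

For non-quadratic $g$, GraBiO first moves close enough to $x^*$ that the metric can be frozen.

**Algorithm 2:** GraBiO for $\mathcal F_{scsc}(s)$.

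1. Set $x=0$ and $r=B$.
2. While $160\rho\kappa^4r>1$: put $\beta=8\kappa^2(\Lambda+10\rho\kappa^2Lr)$, update $x\leftarrow\mathrm{Acc}(x,I,\beta,r,\lceil8\sqrt{\beta/\mu_x}\rceil)$, and halve $r$.
3. Find $\bar y$ with $\|\bar y-y^*(x)\|\le r$. Define $M$ by (5) at $\bar z=(x,\bar y)$, and set $r\leftarrow2\kappa r$.
4. Update $x\leftarrow\mathrm{Acc}(x,M,4\Lambda,r,\lceil30s\sqrt{\Lambda/\mu_x}\rceil)$ and halve $r$. Repeat until $\mu_xr^2\le\epsilon$, and return $x$.

Let $\Gamma=2+\kappa+\rho+G+L+L^{-1}+B+B^{-1}+\mu_x^{-1}$.

**Theorem 3.** *On $\mathcal F_{scsc}(s)$, GraBiO satisfies*

$$
\mathcal C(\mathcal A,\epsilon)\le C_0+O\Big(\kappa\sqrt s\sqrt{\frac\Lambda{\mu_x}}\;\log\Gamma\,\log\big(\Gamma+\epsilon^{-1}\big)\Big).
$$

*Here $C_0=O\big(\kappa^{3/2}\sqrt{(\Lambda+\rho\kappa^2LB)/\mu_x}\,\log^2\Gamma\big)$ does not depend on $\epsilon$, and $C_0=0$ for quadratic $g$. A hypergradient-based algorithm attains the same bound with $\sqrt s$ replaced by $\sqrt\kappa$.*

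The proof is in Appendix C.

### 4.3 Convex-Strongly-Convex Bilevel Optimization

For convex $\Phi$ and quadratic $g$, GraBiO makes a single call to Algorithm 1. It starts from an approximate minimizer of $s^2\|x\|^2+\|y^*(x)\|^2$. This initialization matters, because $y^*(0)$ may be large even when $y^*(x^*)=0$.

**Theorem 4.** *Let $\rho=0$ and $\epsilon\le LB^2$, and define $\Gamma$ with $\epsilon^{-1}$ in place of $\mu_x^{-1}$. On $\mathcal F_{csc}(s)$, GraBiO satisfies*

$$
\mathcal C(\mathcal A,\epsilon)=O\big(\kappa\sqrt s\,B\sqrt{L/\epsilon}\,\log\Gamma\big).
$$

*A hypergradient-based algorithm attains the same bound with $\sqrt s$ replaced by $\sqrt\kappa$.*

The proof is in Appendix D. The hypergradient-based rate in the last sentence is due to Ji and Liang (2021).

### 4.4 Optimality and Discussion

**Optimality for convex objectives.** Suppose $g$ is quadratic, $\|x^*\|\le R_x$ and $\|y^*(x^*)\|\le R_y$, where $R_x\le R_y\le\kappa R_x$. By Theorems 2 and 4, the optimal complexities of general and hypergradient-based algorithms are, respectively,

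$$
\widetilde\Theta\Big(\kappa\sqrt{\frac{LR_xR_y}\epsilon}\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(\kappa^{3/2}\sqrt{\frac{LR_x^2}\epsilon}\Big).
$$

They agree at the endpoint $R_y=\kappa R_x$, which is consistent with Chen, Ji and Zhang (2026).

**Optimality for strongly convex objectives.** Theorems 1 and 3 determine the coefficient of $\log(1/\epsilon)$ for both algorithm classes, up to a factor $O(\log\Gamma)$. For $L=\rho=G=1$, the coefficients are $\kappa^2/\sqrt{\mu_x}$ and $\kappa^{3/2}\sqrt{s/\mu_x}$.

**The role of non-quadratic $g$.** The next result, proved in Appendix E, explains the two qualifications in our upper bounds.

**Proposition 1.** *Let $\kappa\ge1000$, $s=1$ and $G=0$, and let $\mathcal A$ be any deterministic algorithm.*

*(i) If $\rho B\ge1$ and $\epsilon\le LB^2/256$, then $\mathcal C(\mathcal A,\epsilon)=\Omega(\kappa^{3/2}B\sqrt{L/\epsilon})$ on $\mathcal F_{csc}(1)$.*

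*(ii) If $L\ge500\mu_x$, $\rho B\ge\kappa^{3/2}(L/\mu_x)^{1/4}$ and $\epsilon<\mu_xB^2/2$, then $\mathcal C(\mathcal A,\epsilon)=\Omega(\kappa^{3/2}\sqrt{L/\mu_x})$ on $\mathcal F_{scsc}(1)$.*

Thus Theorem 4 does not extend to general $g$, and the term $C_0$ cannot be deleted from Theorem 3. We do not claim that our bound on $C_0$ is optimal.

## 5 Conclusion and Discussion

Restricting matrix-vector products to hypergradient computation costs a factor $\sqrt{\kappa/s}$, up to logarithms, in both settings of Table 1. A hypergradient-based algorithm probes the coupling between the levels only in directions supplied by $f$. A general algorithm can probe it directly and use it as a preconditioner.

**Other geometries and algorithms.** It would be interesting to know whether a similar separation holds for nonconvex or stochastic problems when stationarity is measured in the graph metric. Our lower bounds for unrestricted algorithms assume determinism, and we have not extended them to randomized algorithms.

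---

# Appendix

## A Proof of Theorem 1

### Step 1: Constructing instances that satisfy Assumptions 1 and 2

The eigenvalues of $\Delta$ are $4\sin^2(\pi j/(10n))$ for $0\le j<5n$. Hence $A\mathbf 1=\frac2\kappa\mathbf 1$, and $A\succeq\frac1{50n^2}I$ on $\mathbf 1^\perp$. It follows that

$$
|\langle c,A^{-1}a\rangle-\kappa/10|\le50n^2\le\kappa/20.
$$

Put $\gamma=\tau\langle c,A^{-1}a\rangle$. Using $a-b\perp\mathbf 1$ and the reflection symmetry of the path, we obtain

$$
\frac\kappa{4000}\le\gamma\le\kappa,\quad \tau\|A^{-1}a\|\le10\gamma,\quad \tau\|A^{-1}(a-b)\|\le\frac{n^2}2,\quad \langle c,A^{-1}(a-b)\rangle=0.\tag{8}
$$

For $\rho>0$, let $\delta=2/(\rho\kappa)$ and $\sigma=1/\sqrt{63}$, and define

$$
\psi(u,w)=\frac1\kappa R(u,w+\sigma\delta)^2,\qquad R(u,t)=t-\frac Q8,\qquad Q=\sqrt{\delta^2+\|u\|^2+t^2}.
$$

Let $e$ be the last coordinate vector. The standard bounds on derivatives of the Euclidean norm give

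$$
|R|\le\tfrac98Q,\qquad\|\nabla R-e\|\le\tfrac18,\qquad\|\nabla^2R\|\le\tfrac1{8Q},\qquad\|\nabla^3R\|\le\tfrac3{8Q^2}.
$$

By the product rule,

$$
\Big\|\nabla^2\psi-\frac2\kappa ee^\top\Big\|\le\frac2\kappa\cdot\frac{17+9}{64}\le\frac1\kappa,\qquad
\|\nabla^3\psi\|\le\frac2\kappa\cdot\frac{27+27}{64\delta}\le\rho.
$$

The rows of $C$ are orthonormal. Therefore $H$ is within $1/\kappa$ of $\mathrm{diag}(A,\dots,A,2/\kappa)$. So $\kappa^{-1}I\preceq H\preceq I$, and $H$ is $\rho$-Lipschitz. These conclusions also hold when $w$ and $\psi$ are deleted. Moreover,

$$
\|J\|\le\tau(2+\sqrt2\|Dh\|),\qquad \mathrm{Lip}(J)\le\sqrt2\,\tau\,\mathrm{Lip}(Dh).\tag{9}
$$

Thus Assumption 2 holds for $h=0$ and for $h(x)=x$. Assumption 1 is immediate.

Let $u_i(x)=\gamma(x_{i-1}-x_i)$. The inner solution is

$$
y_i^*=\frac\tau\gamma u_iA^{-1}a+\tau h_i(x)A^{-1}(a-b),\qquad w^*=\sigma\big(\sqrt{\delta^2+\|u\|^2}-\delta\big).
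$$

Indeed, these blocks minimize the sum in (4). They satisfy $Cy^*=u$ by (8), and $w^*$ then makes the nonnegative term $\psi$ vanish. Consequently,

$$
\Phi(x)=\frac m2\|x\|^2+\frac L2\|u(x)\|^2+\frac{G\sigma}2\Big(\sqrt{\delta^2+\|u(x)\|^2}-\delta\Big),\tag{10}
$$

where the last term is absent if $w$ is deleted. The bounds (8) also give

$$
\begin{aligned}
\|y^*(x)\|&\le11\|u(x)\|+\tfrac{n^2}2\|h(x)\|,\\
\|y^*(x)-y^*(x')\|&\le11\|u(x)-u(x')\|+\tfrac{n^2}2\|h(x)-h(x')\|.
\end{aligned}\tag{11}
$$

If $n^2\|h(x)-h(x^*)\|\le s\|x-x^*\|$, then (11) and $L\ge500\mu_x$ imply

$$
\frac{\mu_x}{2s^2}\|y^*(x)-y^*(x^*)\|^2\le\frac L4\|u(x)-u(x^*)\|^2+\frac{\mu_x}4\|x-x^*\|^2.\tag{12}
$$

We use two choices, both of which meet this condition.

- **Type (a):** $h=0$ and $n=\lfloor\sqrt{\kappa/1000}\rfloor=\Omega(\sqrt\kappa)$.
- **Type (b):** $h(x)=x$ and $n=\lfloor\sqrt{\min\{s,\kappa/1000\}}\rfloor=\Omega(\sqrt s)$.

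### Step 2: Characterizing $x^*$

Take $m=\mu_x$, and take $\xi$ as in the theorem. Write $u^*=u(x^*)$. The last term of (10) is convex. Hence $\Phi$ is $\mu_x$-strongly convex and

$$
\Phi(x)-\Phi^*\ge\frac L2\|u(x)-u^*\|^2+\frac{\mu_x}2\|x-x^*\|^2.
$$

With (12), this proves (3).

We have $\Phi^*\le\Phi(0)\le\Lambda\gamma^2\xi^2/2$, and the last two terms of (10) increase with $\|u\|$. Therefore $\|u^*\|\le\|u(0)\|=\gamma\xi\le\kappa\xi$ and $\|x^*\|\le\kappa\xi\sqrt{\Lambda/\mu_x}\le B/2$. It follows that

$$
\|y^*(x^*)\|\le11\kappa\xi+\frac{sB}4\le sB,\qquad\|\nabla_yf(z(x^*))\|\le L\kappa\xi+\frac G2\le G.
$$

Both types thus belong to $\mathcal F_{scsc}(s)$ for every $N$.

Put $\lambda=L+G\sigma/(2\sqrt{\delta^2+\|u^*\|^2})$, or $\lambda=L$ if $\rho=0$. Since $\|u^*\|\le\delta$, we have $\lambda\ge\Lambda/46$. The equation $\nabla\Phi(x^*)=0$ reads

$$
x^*_{i-1}-2x^*_i+x^*_{i+1}=\frac{\mu_x}{\lambda\gamma^2}x_i^*,\qquad x_0^*=\xi,\quad x^*_{N+1}:=x^*_N.
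$$

For this fixed $\lambda$, the linear system has the unique solution

$$
x_i^*=\xi\,\frac{\cosh(\omega(N+\frac12-i))}{\cosh(\omega(N+\frac12))},\qquad 2\cosh\omega-2=\frac{\mu_x}{\lambda\gamma^2},\quad\omega>0.
$$

We have $\omega\le\bar\omega:=\frac{4000}\kappa\sqrt{46\mu_x/\Lambda}<2$ and $x_N^*\ge\xi e^{-\omega N}$. By strong convexity,

$$
x_N=0\quad\Longrightarrow\quad\Phi(x)-\Phi^*\ge\epsilon_0e^{-2\bar\omega N}.\tag{13}
$$

### Step 3: Bounding the progress of each query

For later use, we allow $h_i(x)=\chi(x_i)$ with $\chi(0)=0$, and distinguish two cases. In case (a), $\chi'(0)=0$ and the algorithm is hypergradient-based. In case (b), $\chi'(0)=1$ and the algorithm is arbitrary.

We assign a *level* to every coordinate. The level of $x_i$ is $in$, and that of $w$ is $1$. Node $j$ of block $i$ has level

$$
(i-1)n+1\ \text{ in case (a)},\qquad (i-1)n+\min\{n,\max\{1,j-3n\}\}\ \text{ in case (b)}.
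$$

The coordinates of $d$ and $v$ inherit the levels of $x$ and $y$.

**Lemma 1 (Zero-chain property).** *Suppose that, for each $t'\le t$, query $t'$ is supported on levels below $t'$. Then the vectors in answer $t$ are supported on levels at most $t$.*

*Proof.* Let $kn<t\le(k+1)n$. We may assume $k<N$. In query $t$, we have $x_i=d_i=0$ for $i>k$, and $y_i=v_i=0$ for $i>k+1$. Since $\psi$ is even in each $u_i$, all answer blocks and outer coordinates with index above $k+1$ vanish. Those with index at most $k$ have level below $t$. It remains to consider index $k+1$.

In block $k+1$, the answers satisfy

$$
\nabla_yf\in\mathbb Rc,\qquad Hv\in Av_{k+1}+\mathbb Rc,\qquad\nabla_yg\in Ay_{k+1}+\mathbb Ra+\mathbb Rc,\qquad Jd\in\mathbb Ra.
$$

The vectors $a$ and $c$ have level $kn+1\le t$, and $A$ raises levels by at most one. So this block satisfies the claim. In the outer variable, $(\nabla_xf)_{k+1}=0$ and

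$$
(J^\top v)_{k+1}=\tau\big\langle a-\chi'(0)(a-b),\,v_{k+1}\big\rangle.
$$

In case (b), this equals $\tau\langle b,v_{k+1}\rangle$. It vanishes because $b$ has level $(k+1)n\ge t$.

In case (a), it equals $\tau\langle a,v_{k+1}\rangle$. The first $kn$ answers vanish on block $k+1$. By Definition 2, the displayed forms of $\nabla_yf$ and $Hv$, and induction on $j\le n$, the vector $v_{k+1}$ in query $kn+j$ is supported within distance $j-1$ of the third segment. The first segment is at distance $n+1$ from the third, so the inner product vanishes. ∎

We now remove the support hypothesis by a rotation. For matrices $U,V$ with orthonormal columns, define

$$
\tilde f=f(U^\top x,V^\top y)+\frac{\mu_x}2\|x-UU^\top x\|^2,\qquad
\tilde g=g(U^\top x,V^\top y)+\frac1{2\kappa}\|y-VV^\top y\|^2,
$$

taking $\mu_x=0$ for the convex class. The inner solution is $Vy^*(U^\top x)$, and the objective is $\Phi(U^\top x)+\frac{\mu_x}2\|x-UU^\top x\|^2$. Hence all conditions of Definition 1 are preserved.

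Suppose the algorithm makes at most $T<Nn$ queries, and enlarge both dimensions by $2T+1$. After query $t$ is issued, choose the columns of $U$ and $V$ of level $t$ orthogonal to all earlier columns and to all query vectors so far. At the end, choose the remaining columns orthogonal to the queries and the output as well.

The projection of query $t$ by $U^\top$ and $V^\top$ is then supported on levels below $t$. The projection of each answer is the original answer at the projected query, so the span condition of Definition 2 passes to the projected queries. By Lemma 1, answer $t$ involves only columns that have already been chosen. The construction is therefore consistent. Since $x_N$ has level $Nn>T$, we conclude that

$$
T<Nn\quad\Longrightarrow\quad(U^\top\hat x)_N=0.\tag{14}
$$

If all queries and the output lie in the span of earlier answers, as in the class of Ji and Liang, Lemma 1 applies without rotation. In that case the rule for choosing coefficients is irrelevant.

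### Step 4: Characterizing the complexity

Take $N=\lfloor\log(\epsilon_0/\epsilon)/(4\bar\omega)\rfloor\ge1$. By (13) and (14), fewer than $Nn$ queries leave a gap of at least $\sqrt{\epsilon_0\epsilon}>\epsilon$. Since $N=\Omega\big(\kappa\sqrt{\Lambda/\mu_x}\log(\epsilon_0/\epsilon)\big)$, types (a) and (b) give the two parts of the theorem. ∎

## B Proof of Theorem 2

Use types (a) and (b) with $w$ and $\psi$ deleted, $m=0$ and $\xi=B/\sqrt N$. Then $\Phi=\frac L2\|u\|^2$ and $x^*=\xi\mathbf 1$, so $\|x^*\|=B$ and $\nabla_yf(z(x^*))=0$. By (11), we have $y^*(x^*)=0$ for type (a) and $\|y^*(x^*)\|\le sB/2$ for type (b). Both instances are in $\mathcal F_{csc}(s)$.

Since $\sum_iu_i=\gamma(\xi-x_N)$, the Cauchy–Schwarz inequality gives

$$
x_N=0\quad\Longrightarrow\quad\Phi(x)-\Phi^*\ge\frac{L\gamma^2B^2}{2N^2}.\tag{15}
$$

Let $N$ be the largest even integer not exceeding $\frac{\gamma B}2\sqrt{L/\epsilon}$. The hypotheses ensure $N\ge2$, and the right side of (15) is at least $2\epsilon$. By (14), the algorithm needs $Nn=\Omega(n\kappa B\sqrt{L/\epsilon})$ queries. ∎

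## C Proof of Theorem 3

We use two standard facts.

- For a function with condition number at most $\kappa$, AGD reduces the distance to the minimizer by a factor $\eta\le\frac12$ in $O(\sqrt\kappa\log(\kappa/\eta))$ steps (Nesterov, 2018, Section 2.2).
- For $0<\ell_1<\ell_2$ and $\eta\le\frac12$, Chebyshev approximation gives a polynomial $\mathsf p$ of degree $O(\sqrt{\ell_2/\ell_1}\log(1/\eta))$ with $|1-t\,\mathsf p(t)|\le\eta$ on $[\ell_1,\ell_2]$ (Saad, 2003, Section 12.3).

Write $D_\Phi(x',x)=\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle$. We first bound this quantity by distance on the graph.

**Lemma 2.** *For all $x,x'$,*

$$
D_\Phi(x',x)\le\tfrac12\big(L+2\rho\kappa\|\nabla_yf(z(x))\|\big)\|z(x')-z(x)\|^2.
$$

*Proof.* Fix $v=(H^{-1}\nabla_yf)(z(x))$, and let $\mathcal L(z)=f(z)-\langle v,\nabla_yg(z)\rangle$. Then $\mathcal L(z(x'))=\Phi(x')$ for all $x'$, and $\nabla\mathcal L(z(x))=(\nabla\Phi(x),0)$ by (2). The gradient of $\mathcal L$ is $(L+2\rho\|v\|)$-Lipschitz, which gives the claim. ∎

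The next lemma analyzes Algorithm 1 using only local smoothness.

**Lemma 3.** *Let $\Phi$ be convex and $\|x_0-x^*\|_M\le r$. Suppose $D_\Phi(x',x)\le\frac\beta2\|x'-x\|_M^2$ whenever $x,x'$ are within $M$-distance $5r$ of $x^*$. Under (7), all iterates are within $M$-distance $2r$ of $x^*$, and*

$$
\|M^{-1}\nabla\Phi(\tilde x_k)\|_M\le2\beta r,\qquad\Phi(x_K)-\Phi^*\le\frac{8\beta r^2}{K^2}.
$$

*Proof.* In this proof, norms, inner products and gradients are taken in the metric $M$. If $\|x-x^*\|\le2r$, then $\Phi(x)-\Phi^*\le2\beta r^2$. A step of length $2r$ against the gradient gives $\Phi^*\le\Phi(x)-2r\|\nabla\Phi(x)\|+2\beta r^2$. Hence $\|\nabla\Phi(x)\|\le2\beta r$.

Put $\alpha_k=\frac k{2\beta}$, $\Sigma_k=\frac{k(k+1)}{4\beta}$ and $\eta=\beta r/K^2$. Then $\theta_k=\alpha_k/\Sigma_k$ and $\beta\alpha_k^2\le\Sigma_k$. Define

$$
E_k=\Sigma_k(\Phi(x_k)-\Phi^*)+\tfrac12\|\check x_k-x^*\|^2.
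$$

We prove by induction that $\sqrt{2E_k}\le r+2\Sigma_k\eta$, which is at most $2r$ for $k\le K$. The case $k=0$ is clear.

Assume the claim for indices below $k$. The point $\tilde x_k$ is a convex combination of $\check x_0,\dots,\check x_{k-1}$, so it is within $2r$ of $x^*$. Thus $\|d_k\|\le3\beta r$ and $\|x_k-\tilde x_k\|=\theta_k\alpha_k\|d_k\|\le3r$. The smoothness hypothesis therefore applies to $x_k$ and $\tilde x_k$. Together with convexity, it gives

$$
\Sigma_k\Phi(x_k)\le\Sigma_{k-1}\Phi(x_{k-1})+\alpha_k\Phi^*+\alpha_k\langle\nabla\Phi(\tilde x_k),\check x_k-x^*\rangle+\tfrac12\|\check x_k-\check x_{k-1}\|^2.
$$

The update of $\check x_k$ gives

$$
2\alpha_k\langle d_k,\check x_k-x^*\rangle=\|\check x_{k-1}-x^*\|^2-\|\check x_k-x^*\|^2-\|\check x_k-\check x_{k-1}\|^2.
$$

Combining these with (7) yields $E_k\le E_{k-1}+\alpha_k\eta\sqrt{2E_k}$. Hence $\sqrt{2E_k}\le\sqrt{2E_{k-1}}+2\alpha_k\eta$, which closes the induction. Finally, $\Phi(x_K)-\Phi^*\le2r^2/\Sigma_K\le8\beta r^2/K^2$. ∎

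We next bound the cost of inverting the metric.

**Lemma 4.** *Let $M$ be given by (5). For $e\in\mathbb R^p$ and $\eta\le\frac12$, a vector $d$ with $\|d-M^{-1}e\|_M\le\eta\|e\|$ can be computed with $O\big(\frac\kappa{\sqrt s}\log\frac\kappa\eta\big)$ queries.*

*Proof.* Chebyshev approximation on $[1,1+s]$ gives a polynomial $P$ in $H$, of degree $O(\sqrt s)$, such that

$$
\tfrac12I\preceq P(I+sH)\preceq\tfrac32I.
$$

Since $\|J\|\le1$, we have $s^2H^2\preceq W\preceq(I+sH)^2$. Since $s\le\kappa$, we also have $sH\succeq\frac s{2\kappa}(I+sH)$. As $P$ commutes with $H$, it follows that

$$
\frac{s^2}{16\kappa^2}I\preceq PWP\preceq\frac94I.
$$

Let $v^\circ=(PWP)^{-1}PJe$, so that $\|v^\circ\|\le24\kappa^2\|e\|$. By (6), $M^{-1}e=s^{-2}(e-J^\top Pv^\circ)$. Replacing $v^\circ$ by $v$ changes the right side by at most $3\kappa\|v-v^\circ\|$ in the $M$-norm. It is therefore enough to compute $v^\circ$ to relative error $\eta/(72\kappa^3)$.

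A second Chebyshev polynomial does this with $O(\frac\kappa s\log\frac\kappa\eta)$ multiplications by $PWP$. Each multiplication takes $O(\sqrt s)$ queries. ∎

**Lemma 5.** *Consider successive calls to Algorithm 1 that satisfy the hypotheses of Lemma 3, with $\beta,\beta^{-1},K\le\Gamma^{O(1)}$ and $r\le2\kappa B$. Suppose that $r\ge B$ in the first call, and that $r$ falls by at most a factor two between calls. Then (7) can be ensured with $O(\sqrt\kappa\log\Gamma)$ queries per iteration when $M=I$, and with $O(\frac\kappa{\sqrt s}\log\Gamma)$ queries when $M$ is given by (5).*

*Proof.* The bounds on $\tilde x_k$ in Lemma 3 use (7) only at earlier iterations. We may thus assume

$$
\|\tilde x_k-x^*\|\le2r,\qquad\|\nabla\Phi(\tilde x_k)\|\le4\kappa\beta r,\qquad\|\nabla_yf(z(\tilde x_k))\|\le\bar G:=G+8\kappa^2LB.
$$

Let $v[z]=(H^{-1}\nabla_yf)(z)$. For every $z$,

$$
\|v[z]-v[z(\tilde x_k)]\|\le(\kappa L+\rho\kappa^2\bar G)\|z-z(\tilde x_k)\|.\tag{16}
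$$

If both AGD runs end within distance $\zeta$ of their respective minimizers, then (2) and (16) give

$$
\|\widehat\nabla_k-\nabla\Phi(\tilde x_k)\|\le(1+L+\kappa L+\rho\kappa\bar G+\rho\kappa^2\bar G)\zeta.
$$

Choose $\zeta=r\Gamma^{-c_1}$, with an absolute constant $c_1>0$ so large that the right side is at most $\beta r/(2K^2)$.

The previous evaluation point is within $6r$ of $\tilde x_k$, and its two problems were solved to accuracy at most $2r$. By the Lipschitz bound on $y^*$ and (16), both warm starts are within $\Gamma^{O(1)}r$ of their targets. The same holds at the first evaluation, because $r\ge B\ge1/\Gamma$. Each AGD run therefore takes $O(\sqrt\kappa\log\Gamma)$ queries.

Since $M\succeq I$, the hypergradient error uses at most half of the tolerance in (7). Since $\|\widehat\nabla_k\|\le\Gamma^{O(1)}r$, Lemma 4 with $\eta=\Gamma^{-O(1)}$ meets the other half. Finally, $\sqrt\kappa\le\kappa/\sqrt s$. ∎

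**Proof of Theorem 3.**

*Euclidean phase.* We maintain $\|x-x^*\|\le r$. Within distance $5r$ of $x^*$, we have $\|\nabla_yf(z(\cdot))\|\le G+10\kappa Lr$. By Lemma 2, the value of $\beta$ in step 2 of Algorithm 2 satisfies the hypothesis of Lemma 3. The call returns a point with gap at most $\mu_xr^2/8$, and hence within $r/2$ of $x^*$.

Summing over $r=B,B/2,\dots$ and using Lemma 5, the first $j$ calls cost

$$
O\Big(\big(j\kappa\sqrt{\Lambda/\mu_x}+\kappa^2\sqrt{\rho LB/\mu_x}\big)\sqrt\kappa\log\Gamma\Big)\tag{17}
$$

queries. Step 2 ends after $O(\log\Gamma)$ calls, which gives $C_0$. It is skipped if $\rho=0$. If we instead perform $O(\log(\Gamma+\epsilon^{-1}))$ such calls, (17) gives the claim for hypergradient-based algorithms.

*Freezing the metric.* Put $r_0=1/(16\rho\kappa^3)$, with $r_0=\infty$ if $\rho=0$. Let $\mathcal N$ be the Euclidean ball of radius $r_0$ around $x^*$. On entering step 3, we have $\Gamma^{-O(1)}\le r\le r_0/(10\kappa)$. Finding $\bar y$ costs $O(\sqrt\kappa\log\Gamma)$ queries, and $\|\bar z-z(x^*)\|\le3\kappa r\le r_0$.

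The map $S$ is $2\rho\kappa^2$-Lipschitz. Hence $\|S(z(x))-S(\bar z)\|\le\frac12$ for $x\in\mathcal N$. For $x,x'\in\mathcal N$, write $d=x'-x$ and $d_y=y^*(x')-y^*(x)$. Integrating (2) gives $\|d_y+S(\bar z)d\|\le\frac12\|d\|$. Therefore

$$
\|d\|^2+\|d_y\|^2\le2\|d\|_M^2,\qquad\|d\|_M^2\le\tfrac32s^2\|d\|^2+2\|d_y\|^2.\tag{18}
$$

On $\mathcal N$, we have $L+2\rho\kappa\|\nabla_yf(z(x))\|\le L+2\rho\kappa(G+2\kappa Lr_0)\le2\Lambda$; for $\rho=0$ the left side is simply $L$. Combining (18) with Lemma 2, strong convexity and (3), we obtain for $x,x'\in\mathcal N$

$$
D_\Phi(x',x)\le2\Lambda\|x'-x\|_M^2,\qquad\|x-x^*\|_M^2\le\frac{7s^2}{\mu_x}(\Phi(x)-\Phi^*).\tag{19}
$$

*Graph-metric phase.* After step 3, we have $\|x-x^*\|_M\le r$ and $5r\le r_0$. The $M$-ball of radius $5r$ around $x^*$ lies in $\mathcal N$, so Lemma 3 applies with $\beta=4\Lambda$. The output lies in $\mathcal N$ and has gap at most

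$$
\frac{32\Lambda r^2}{K^2}\le\frac{\mu_xr^2}{28s^2}.
$$

By (19), it is within $M$-distance $r/2$ of $x^*$, so the argument repeats. After $r$ is halved, the gap is at most $\mu_xr^2$, which justifies the stopping rule.

There are $O(\log(\Gamma+\epsilon^{-1}))$ calls, each with $O(s\sqrt{\Lambda/\mu_x})$ iterations. By Lemma 5, each iteration costs $O(\frac\kappa{\sqrt s}\log\Gamma)$ queries. Multiplying these bounds completes the proof. ∎

## D Proof of Theorem 4

Here $S$ is constant and $y^*(x)=y^*(0)-Sx$. The function $F(x)=s^2\|x\|^2+\|y^*(x)\|^2$ is minimized at $x^\circ=M^{-1}J^\top H^{-1}y^*(0)$, and $F(x)=F(x^\circ)+\|x-x^\circ\|_M^2$. Hence

$$
\|x^*-x^\circ\|_M^2\le F(x^*)\le2s^2B^2.
$$

We have $\|y^*(0)\|\le2\kappa B$. Two AGD runs and Lemma 4 therefore give a point $x_0$ with $\|x_0-x^\circ\|_M\le sB/2$, using $O(\frac\kappa{\sqrt s}\log\Gamma)$ queries. Thus $\|x_0-x^*\|_M\le2sB$.

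By Lemma 2, $D_\Phi(x',x)\le\frac L2\|x'-x\|_M^2$ everywhere. By Lemma 3,

$$
\mathrm{Acc}\big(x_0,\,M,\,L,\,2sB,\,\lceil6sB\sqrt{L/\epsilon}\rceil\big)
$$

has gap at most $\epsilon$. Lemma 5 gives the stated cost. The hypergradient-based bound follows in the same way from $\mathrm{Acc}(0,I,4\kappa^2L,B,\lceil6\kappa B\sqrt{L/\epsilon}\rceil)$. ∎

## E Proof of Proposition 1

Use the instance of Appendix B with $n=\lfloor\sqrt{\kappa/1000}\rfloor$ and a nonlinear map $h$. The objective $\Phi$, the minimizer $x^*=\xi\mathbf 1$ and the bound (15) are unchanged. In both parts $h(x^*)=0$, so $y^*(x^*)=0$ and $\nabla_yf(z(x^*))=0$.

**(i)** Take $N$ as in Appendix B. Let $\bar x$ be the mean of the last $N/2$ coordinates of $x$, and put

$$
h(x)=x-\xi\sin^2\Big(\frac{\pi\bar x}{2\xi}\Big)\mathbf 1.
$$

Then $\|Dh\|\le1+\pi/\sqrt2$ and $\mathrm{Lip}(Dh)\le\pi^2/B$. By (9), the instance is in $\mathcal F_{csc}(1)$.

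Wherever $\bar x=0$, the map $h$ agrees with the identity to first order. So the answers to the first $Nn/2$ queries in the rotation argument are those for $h(x)=x$, and (14) holds for every $T\le Nn/2$. By (15), the complexity is $\Omega(Nn)=\Omega(\kappa^{3/2}B\sqrt{L/\epsilon})$.

**(ii)** Take $N=\lfloor\gamma\sqrt{L/\mu_x}\rfloor\ge1$. For $d\in\mathbb R^N$ with $d_0:=0$, we have $\sum_i(d_{i-1}-d_i)^2\ge\|d\|^2/N^2$. Hence $\Phi$ is $\mu_x$-strongly convex, and

$$
\Phi(x)-\Phi^*\ge\frac L4\|u(x)\|^2+\frac{\mu_x}4\|x-x^*\|^2.
$$

Put $\delta_0=\xi/\kappa$ and $h_i(x)=\chi(x_i)$, where $\chi(t)=t(1-t^2/\delta_0^2)_+^3$. This function is $C^2$, with $\chi(0)=0$, $\chi'(0)=1$, $|\chi'|\le1$ and $|\chi''|\le24/\delta_0$. Since $1/\delta_0=\kappa\sqrt N/B\le\rho$, the bounds (9) give Assumption 2.

We also have $|\chi(t)|\le\frac2\kappa|t-\xi|$ for all $t$. Thus $n^2\|h(x)-h(x^*)\|\le\|x-x^*\|$, and (12) gives (3) with $s=1$. The instance is therefore in $\mathcal F_{scsc}(1)$ and falls under case (b) of Lemma 1. By (14) and (15), fewer than $Nn=\Omega(\kappa^{3/2}\sqrt{L/\mu_x})$ queries leave a gap of at least $\mu_xB^2/2$. ∎

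## References

G. Biros and O. Ghattas. Parallel Lagrange–Newton–Krylov–Schur methods for PDE-constrained optimization. Part I. *SIAM Journal on Scientific Computing*, 27(2), 2005.

J. Bracken and J. T. McGill. Mathematical programs with optimization problems in the constraints. *Operations Research*, 21(1), 1973.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.

A. Mehra and J. Hamm. Penalty method for inversion-free deep bilevel optimization. *ACML*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

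Y. Saad. *Iterative Methods for Sparse Linear Systems*, second edition. SIAM, 2003.

A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.

M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Technical report, 2008.

D. Yarmoshik, N. T. Nguyen, A. Rogozin and A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.
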